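\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbf X}
\newcommand{\U}{\mathbf U}
\newcommand{\Vv}{\mathbf V}
\newcommand{\pV}{\mathbb V}
\newcommand{\T}{\mathcal T}
\newcommand{\Ev}{\mathcal E}
\newcommand{\E}{\mathrm E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\nm}[2]{\|#1\|_{L^{#2}}}

\title{Ranking Consistency of the Weighted Leverage Score\\ With and Without Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression problems with far more predictors than observations are usually reduced by a screening step before a model is fitted. The weighted leverage score of Zhong, Liu and Zeng performs this step with one singular value decomposition and no link function. Its ranking consistency has been established when the covariance matrix has a fixed number $d$ of separated spikes, the smallest of which, $\lambda_d^2$, is much larger than $p/\sqrt n$. In this article we remove the spiked assumption. For Gaussian predictors with an arbitrary covariance matrix and any ratio $p/n$, we prove that the untruncated scores concentrate around explicit regularized population scores. With bounded eigenvalues and $p\gg n$, a constant normalized gap between these scores gives ranking consistency whenever $\log p=o(n)$, which is the optimal order. In the spiked model we replace the error bound $p/(\sqrt n\lambda_d^2)$ by $n^{-1/2}+p/(n\lambda_d^2)$, in a stronger norm and without separation of the spikes, and we show that the resulting condition for correct ranking is sharp. A rescaling of the singular vectors further lowers the required spike size to $\sqrt{p/n}$.
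\end{abstract}

\section{Introduction}

When a response $y$ is regressed on $p$ predictors and $p$ greatly exceeds the sample size $n$, it is common to rank the predictors by a cheap score and keep only the top of the list. \citet{fan2008} ranked by marginal correlation in linear models, and \citet{wangleng2016} used the minimum norm least squares solution. Scores that need no link function were developed by \citet{zhu2011}, \citet{li2012} and \citet{lin2018}. These three scores examine one predictor at a time.

\citet{zlz}, abbreviated ZLZ below, proposed the weighted leverage score (WLS), which combines the slicing idea of \citet{li1991} with the left and right singular vectors of the design matrix. Its counterparts for linear models are the CAR score of \citet{zuber2011} and the CRI.Z score, which \citet{chang2025} studied empirically for $p>n$. The main theorem of ZLZ (Theorem 3.10 in the arXiv version, whose numbering we use) concerns a covariance matrix with a fixed number of distinct, comparable spikes $\lambda_1^2>\dots>\lambda_d^2$. It bounds the largest error of the scores by a multiple of $p/(\sqrt n\lambda_d^2)$, which is assumed to vanish. Correct ranking follows when the population gap between true and redundant predictors exceeds twice this bound.

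Two questions remain. First, sample eigenvectors are already consistent when $p/(n\lambda_d^2)\to0$ \citep{wangfan2017}, and entrywise bounds for weaker spikes are available for diagonal-deleted Gram matrices under incoherence conditions \citep{cai2021,abbe2022}. How large must the spikes be for WLS? Second, half of the simulations in ZLZ use a covariance matrix with no spikes and retain all singular vectors. The method performs well there, although the theorem does not apply. What does the score estimate in that case, and when is its ranking correct?

The second question concerns the polar factor of the design matrix, which is an integral of resolvents. Deterministic approximations of resolvents go back to \citet{mp1967}. They include the anisotropic laws of \citet{knowles2017} and the dimension-free results of \citet{cheng2024} and \citet{cheng2026}. \citet{wang2026} integrated such approximations to obtain equivalents for matrix square roots, and our centering is formed in the same way. For screening we need error bounds that hold for all $p$ coordinates at once, allow a nonlinear response, and remain valid when the design is nearly singular, as it is for $p\approx n$. We obtain them from sign symmetries of the Gaussian design.

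Our first contribution is a finite-sample bound for the untruncated WLS that places no condition on the covariance matrix (Theorem~\ref{t1}). It yields ranking consistency without spikes, at the optimal sample size when $p\gg n$ (Corollary~\ref{c1}). Our second contribution is the sharp form of the theorem of ZLZ (Theorems~\ref{t2} and~\ref{t3}). It allows tied spikes, spikes of different orders, a growing number of spikes, and any overestimate of that number. Finally, a corrected score estimates the same target under much weaker spikes (Theorem~\ref{t4}).

Section~\ref{s2} defines the scores and Section~\ref{s3} states the main results. Section~\ref{s4} treats the choice of rank and the corrected score. Section~\ref{s5} verifies our gap condition in a simulation design of ZLZ, and Section~\ref{s6} discusses limitations. The proofs follow in the Supplementary Material.

\section{Weighted leverage score and its population versions}\label{s2}

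\subsection{Index model and sample score}

Let $x\in\mathbb R^p$ have mean zero and covariance $\Sigma=\pV\Upsilon^2\pV^T$, where $\pV$ is orthogonal and $\Upsilon=\diag(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$. Write $x=\pV\Upsilon u$. The index model is
\begin{equation}\label{model}
y=f(B^Tx,\epsilon),
\end{equation}
where $f$ is unknown, $\epsilon$ is independent of $x$, and the $p\times k$ matrix $B$ is normalized by $B^T\Sigma B=I_k$. The set $\T$ of true predictors indexes the nonzero rows of $B$. We observe $n$ independent copies of $(x,y)$ and denote the $n\times p$ design matrix by $\X$.

Partition the range of $y$ into slices $S_1,\dots,S_h$, with probabilities $p_\ell$ and sample counts $n_\ell$. Let $\Psi$ be the $n\times h$ matrix with entries $\one\{y_i\in S_\ell\}/\sqrt{n_\ell}$, with a zero column for an empty slice. Let $\U_r$ and $\Vv_r$ contain the first $r\le\min(n,p)$ left and right singular vectors of $\X$. The WLS of rank $r$ is
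\begin{equation}\label{wls}
\hat\omega_j(r)=\|e_j^T\Vv_r\U_r^T\Psi\|^2 .
\end{equation}
Here $\|\cdot\|$ is the Euclidean or operator norm. Formula (\ref{wls}) is the score of ZLZ multiplied by $n$, which puts it on the population scale and leaves the ranking unchanged. We write $\hat\omega_j$ for the untruncated score, with $r=\min(n,p)$. A score \emph{ranks correctly} if its minimum over $\T$ exceeds its maximum over $\T^c$.

\subsection{Population scores}

Let $V_h=\sum_\ell p_\ell\E(x\mid y\in S_\ell)\E(x\mid y\in S_\ell)^T$. The population score of ZLZ and its gap are
\[
\omega_j=[\Sigma^{-1/2}V_h\Sigma^{-1/2}]_{jj},\qquad \delta=\min_{j\in\T}\omega_j-\max_{j\in\T^c}\omega_j .
\]
In general a sample whitens the predictors only partially. To describe this, let $\kappa(t)$, for $t>0$, be the unique positive solution of the Marchenko--Pastur equation
\begin{equation}\label{mp}
\frac t\kappa+\frac1n\sum_{i=1}^p\frac{\lambda_i^2}{\lambda_i^2+\kappa}=1 .
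\end{equation}
We define the regularized population score by
\begin{equation}\label{wbar}
\bar\omega_j=[F(\Sigma)V_hF(\Sigma)]_{jj},\qquad F(s)=\frac1\pi\int_0^\infty\frac{dt}{\sqrt t\,\{s+\kappa(t)\}} .
\end{equation}
If $\kappa(t)$ were equal to $t$, then $F(s)$ would be $s^{-1/2}$ and $\bar\omega_j$ would be $\omega_j$.

The function $F$ has simple bounds. Put $\gamma_d=n^{-1}\sum_{i>d}\lambda_i^2$ and $\lambda_{p+1}=0$. For $0\le d\le\min(n-1,p)$, equation (\ref{mp}) gives
\[
t+\gamma_d\kappa/(\kappa+\lambda_{d+1}^2)\le\kappa\le t+\kappa d/n+\gamma_d .
\]
The left inequality forces $\gamma_d\le\kappa+\lambda_{d+1}^2$, and hence $\kappa\ge t+(\gamma_d-\lambda_{d+1}^2)_+$. Integrating,
\begin{equation}\label{Fb}
(1-d/n)(s+\gamma_d)^{-1/2}\le F(s)\le\{s+(\gamma_d-\lambda_{d+1}^2)_+\}^{-1/2}.
\end{equation}

Errors will be measured by ridge leverage scores \citep{alaoui2015}. If $p>100n$, let $\kappa_*>0$ solve $\tr\Sigma(\Sigma+\kappa_*I)^{-1}=100n$; otherwise let $\kappa_*=0$. Define
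\[
\theta_j=[\Sigma(\Sigma+\kappa_*I)^{-1}]_{jj},\qquad\text{so that }\theta_j\le1\text{ and }\textstyle\sum_j\theta_j\le100n .
\]

\section{Theoretical Justification}\label{s3}

We first treat an arbitrary covariance matrix and then return to the spiked model. Two conditions are used.

\begin{condition}\label{cg}
Model (\ref{model}) holds with $x\sim N(0,\Sigma)$, $p\ge2$ and $n\ge2k$.
\end{condition}

\begin{condition}\label{cs}
The slices are nonrandom and $\min_\ell p_\ell\ge p_*>0$.
\end{condition}

Condition~\ref{cg} does not narrow the setting of ZLZ. Their Conditions 3.1 and 3.6 make $u$ spherically symmetric with independent coordinates, and such a vector is Gaussian by Maxwell's theorem. Independent sub-Gaussian coordinates without ellipticity are treated in Theorem~\ref{t4}. Throughout, $k$, $h$ and $p_*$ are fixed. Unless stated otherwise, $C$ denotes a constant that depends only on them.

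\begin{theorem}\label{t1}
Assume Conditions~\ref{cg} and~\ref{cs}. Let $0<\alpha\le1/2$ and suppose $L=\log(3p/\alpha)\le n/2$.

(a) For every $\Sigma$, with probability at least $1-\alpha$,
\[
\big|\hat\omega_j^{1/2}-\bar\omega_j^{1/2}\big|\le C\sqrt{\theta_j/n}\,\big(L+\sqrt L\log n\big)\qquad\text{for all }j\le p .
\]

(b) If $\tr\Sigma\ge200n\lambda_1^2$, the right side may be replaced by $C\lambda_1\sqrt{L/\tr\Sigma}$.

\noindent In either case, $\hat\omega$ ranks correctly with probability at least $1-\alpha$ if
$\bar\delta=\min_{j\in\T}\bar\omega_j^{1/2}-\max_{j\in\T^c}\bar\omega_j^{1/2}$
exceeds twice the largest of these bounds.
\end{theorem}

Part (a) involves no eigengap, condition number or incoherence parameter, and it includes $p=n$. The proof is in Section~\ref{p1}. When the eigenvalues are bounded above and below, (\ref{Fb}) shows that $F$ has order $(1+p/n)^{-1/2}$ on the spectrum. The natural normalized gap is then $\Delta=(1+p/n)^{1/2}\bar\delta$.

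\begin{corollary}\label{c1}
Assume Conditions~\ref{cg} and~\ref{cs}, $0<\tau_{\min}\le\lambda_p^2\le\lambda_1^2\le\tau_{\max}$ and $\Delta>0$. There is a constant $C_1$, depending also on $\tau_{\min}$ and $\tau_{\max}$, such that $\hat\omega$ ranks correctly with probability at least $1-1/n$ whenever
\[
n\Delta^2\ge\begin{cases}C_1\log p,& p\ge200n\tau_{\max}/\tau_{\min},\\ C_1\log^3n,&\text{otherwise.}\end{cases}
\]
\end{corollary}

The order $\log p$ is optimal for any method. Take $\Sigma=I$ and $y=bx_J+\epsilon$, with $0<b\le1$, standard normal $\epsilon$, and two slices divided at zero. Then $\Delta\asymp b$. The Kullback--Leibler divergence between the samples for two values of $J$ is $nb^2$. By Fano's inequality, every method misidentifies some $J$ with probability at least $1-(nb^2+\log2)/\log p$.

Two special cases help to interpret $\bar\omega$. If the range of $V_h$ lies in one eigenspace of $\Sigma$, then $\bar\omega$ is proportional to $\omega$. This covers the model of ZLZ with $d=1$, so in that model Corollary~\ref{c1} applies to a bounded spike, however weak, with $\Delta$ at least a constant multiple of $\delta$. Next, if the eigenvalues are bounded above and below and $p/n\to\infty$, then (\ref{Fb}) gives $\gamma_0\bar\omega_j=[V_h]_{jj}+O(n/p)$. In that regime WLS has, to first order, the same target as the marginal statistic of \citet{lin2018}.

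We now return to the target $\omega$. Let $M$ be the $p\times h$ matrix with columns $\sqrt{p_\ell}\,\E(u\mid y\in S_\ell)$, and let $M_{>d}$ consist of its last $p-d$ rows. Condition 3.9 of ZLZ requires $M_{>d}=0$. We put this quantity into the bound instead.

\begin{theorem}\label{t2}
Assume Conditions~\ref{cg} and~\ref{cs}. Let $1\le d\le\min(n/2,p)$, and let the rank $r$ be any function of $\X^T\X$. Then
\[
\E\big[\|\hat\omega(r)-\omega\|\,\one\{r\ge d\}\big]\le C\varepsilon_d,\qquad
\varepsilon_d=\frac1{\sqrt n}+\frac dn+\frac{\gamma_d+\lambda_{d+1}^2}{\lambda_d^2}+\|M_{>d}\|_F .
\]
If $\delta>0$, then $\hat\omega(r)$ ranks correctly with probability at least $1-P(r<d)-C\varepsilon_d/\delta$.
\end{theorem}

The proof is in Section~\ref{p2}. The norm is the Euclidean norm of all $p$ errors, which dominates their maximum. Under Conditions 3.7--3.9 of ZLZ,
\[
\varepsilon_d\asymp\frac1{\sqrt n}+\frac p{n\lambda_d^2}.
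\]
For $\lambda_d^2=o(p)$ this is smaller than $p/(\sqrt n\lambda_d^2)$ by a diverging factor of order $\min(\sqrt n,p/\lambda_d^2)$. For $\lambda_d^2/p\to\infty$ the earlier bound is $o(n^{-1/2})$, and the next theorem shows that a term $n^{-1/2}$ must be added to it.

To see that both terms are needed, consider the following laws $P_b$, $|b|\le1$. The predictors are Gaussian, with
\[
\lambda_1=(6-b)\lambda,\qquad \lambda_2=\lambda,\qquad \lambda_3=\dots=\lambda_p=1 .
\]
The eigenvectors are $(e_1+2e_2)/\sqrt5$, $(2e_1-e_2)/\sqrt5$, $e_3,\dots,e_p$. The response is $y=x_1$, sliced at zero, so $\T=\{1\}$ and $M_{>2}=0$.

\begin{theorem}\label{t3}
Let $n\to\infty$, $p/n\to\infty$ and $\eta=p/(n\lambda^2)\le1$. Let $r\ge2$ be any function of $\X^T\X$.

(a) For $b=\max(\eta,n^{-1/2})$, the gap $\delta$ is positive and of the same order as $\varepsilon_2$, but
\[
\limsup_n P_b\{\hat\omega(r)\text{ ranks correctly}\}<1 .
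\]
If $\sqrt n\,\eta\to\infty$, this probability tends to zero.

(b) No estimator of $\omega$ has maximum error $o_P(n^{-1/2})$ both for $b=n^{-1/2}$ and for $b=2n^{-1/2}$.
\end{theorem}

Thus $\delta/\varepsilon_d\to\infty$ is sufficient for ranking consistency, and a gap of order $\varepsilon_d$ is not. The proof is in Section~\ref{p3}.

\section{Implementation Issues}\label{s4}

\subsection{Choose the rank}

ZLZ estimate $d$ by a BIC-type criterion computed from the sample eigenvalues. Theorem~\ref{t2} applies to that estimate directly, and it requires only that $d$ not be underestimated. The choice $r=\min(n,p)$ needs no tuning and attains the bound $C\min_d\varepsilon_d$. It is also the choice covered by Theorem~\ref{t1} when there are no spikes.

\subsection{Correct for weak spikes}

The failure in Theorem~\ref{t3}(a) for $\eta\gg n^{-1/2}$ arises because different spikes are shrunk by different factors. The noise-reduction idea of \citet{yata2012} removes this effect. For $p\ge n$, let $\hat\lambda_1^2\ge\dots\ge\hat\lambda_n^2$ be the eigenvalues of $\X\X^T/n$, and let $\hat\gamma$ be the average of the last $n-d$. Define
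\[
\tilde\omega_j=\|e_j^T\Vv_d\hat D\U_d^T\Psi\|^2,\qquad \hat D=\diag\{\hat\lambda_i(\hat\lambda_i^2-\hat\gamma)^{-1/2}\}_{i\le d}.
\]
The next result needs neither normality nor model (\ref{model}).

\begin{condition}\label{csub}
The coordinates of $u$ are independent with uniformly bounded sub-Gaussian norms. Moreover $p\ge n$, $d$ is fixed, $\lambda_1/\lambda_d$ and $\lambda_{d+1}$ are bounded, and $M_{>d}=0$.
\end{condition}

\begin{theorem}\label{t4}
Assume Conditions~\ref{cs} and~\ref{csub}, and let $n\to\infty$.

(a) If $\eta=p/(n\lambda_d^2)\to0$, then $\|\hat\omega(d)-\omega\|=O_P(n^{-1/2}+\eta)$.

(b) If $\eta=\sqrt{p/n}/\lambda_d^2\to0$, then $\max_j|\tilde\omega_j-\omega_j|=O_P(n^{-1/2}+\eta)$.

\noindent In each case the score ranks correctly with probability tending to one if $\delta/(n^{-1/2}+\eta)\to\infty$.
\end{theorem}

Part (b) reduces the spike size required by ZLZ by a factor $\sqrt p$. The remaining order $\sqrt{p/n}$ is that of the phase transition for sample principal components \citep{bbp2005,bloemendal2016}. The proof is in Section~\ref{p4}.

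\section{An Example Without Spikes}\label{s5}

Example 1, setting (2), of ZLZ has $\Sigma_{ij}=\rho^{|i-j|}$ with $0<\rho\le1/2$, and $y=\beta^Tx+\sigma\epsilon$ with standard normal $\epsilon$. The vector $\beta$ is the indicator of $\T=\{1,10,20,30,40,50\}$. We show that, with $h\ge2$ fixed intervals as slices, $\Delta$ is bounded below uniformly in $n$ and $p\ge50$.

Here $V_h=c^2\Sigma\beta\beta^T\Sigma$ for some $c>0$ that does not depend on $n$ or $p$. Hence
\[
\bar\omega_j^{1/2}=\frac c\pi\Big|\int_0^\infty t^{-1/2}[R(\kappa(t))\beta]_j\,dt\Big|,\qquad R(\kappa)=(I+\kappa\Sigma^{-1})^{-1}.
\]
Since $\Sigma_{ii}=1$ and $s/(s+\kappa)$ is concave, $R_{ii}\le1/(1+\kappa)$. Since $[\Sigma^{-1}]_{ii}\le5/3$, also $R_{ii}\ge(1+\kappa[\Sigma^{-1}]_{ii})^{-1}\ge0.6/(1+\kappa)$.

The matrix $\Sigma^{-1}$ is tridiagonal. With $v=(1-\rho^2)/\kappa$, back substitution gives $R_{ji}=c_jR_{j-1,i}$ for $j>i$, where
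\[
c_p=\rho/(1+v),\qquad c_j=\rho/(1+\rho^2+v-\rho c_{j+1}).
\]
By induction $0\le c_j\le\rho$, so $0\le R_{ij}\le2^{-|i-j|}/(1+\kappa)$. The points of $\T$ are at least nine apart, so $\sum_{i\in\T}2^{-|i-j|}\le1/2+5/256<0.52$ for $j\notin\T$. It follows that $\bar\delta\ge0.08\,cF(1)$, and (\ref{Fb}) with $d=0$ gives $\Delta\ge0.08\,c$.

By Corollary~\ref{c1}, the untruncated WLS is ranking consistent in this design whenever $\log p=o(n)$.

\section{Discussion}\label{s6}

Strong spikes make the weighted leverage score estimate $\omega$, but they are not needed for screening. For any covariance matrix the untruncated score concentrates around $\bar\omega$, and a gap in $\bar\omega$ suffices for correct ranking.

Some gap must be assumed or verified. Suppose $\Sigma^{1/2}$ is block diagonal with leading block $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, and $B$ is proportional to $e_1-2e_2$. Then $\omega_1=0$, although the first predictor is true and the true predictors are independent of the redundant ones.

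We do not claim that the logarithmic factors in Theorem~\ref{t1}(a) are optimal. Its proof uses normality and covers only the untruncated score. We have also not studied data-dependent slices or the criterion of ZLZ for the number of retained predictors.

\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplementary Material}

\section{Notation and lemmas}

Write $\nm{A}{q}=(\E\|A\|_F^q)^{1/q}$. We use the following standard facts, with $q\ge2$. For (T1) and (T2) see \citet{ledoux1991} and \citet{vershynin2018}.
\begin{itemize}
\item[(T1)] A $b$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $P(\varphi>\E\varphi+s)\le e^{-s^2/(2b^2)}$ and $\nm{\varphi-\E\varphi}{q}\le Cb\sqrt q$. If $Z$ is $n\times m$ with independent $N(0,1/n)$ entries, then $\E\|ZD\|\le\|D\|+\|D\|_F/\sqrt n$ for fixed $D$. For $m\le n$, the singular values of $Z$ are within $\sqrt{m/n}+s$ of $1$ with probability at least $1-2e^{-ns^2/2}$.
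\item[(T2)] For independent uniform signs $\epsilon_i$, $\nm{\sum\epsilon_ib_i}{q}\le\sqrt q\|b\|$ (Khintchine). If $|c_i|\le1$, then $\nm{\sum\epsilon_ic_ib_i}{q}\le\nm{\sum\epsilon_ib_i}{q}$ (contraction).
\item[(T3)] For independent standard normal $\zeta_i$ and $w_i\in[0,1]$, $|\sum w_i(\zeta_i^2-1)|\le2(s\sum w_i)^{1/2}+2s$ with probability at least $1-2e^{-s}$ \citep{laurent2000}.
\item[(T4)] For matrices of equal size, $\|(AA^T)^{1/2}-(A'A'^T)^{1/2}\|_F\le\sqrt2\|A-A'\|_F$ \citep{araki1981}.
\end{itemize}

We work in the eigenbasis of $\Sigma$. Write $\X=\sqrt nZ\Upsilon\pV^T$. Under Condition~\ref{cg}, the columns $z_1,\dots,z_p$ of $Z$ are independent $N(0,I_n/n)$. Put
\[
Y=Z\Upsilon,\quad K=YY^T,\quad K_{-i}=K-\lambda_i^2z_iz_i^T,\quad \nu_i(t)=z_i^T(K_{-i}+tI)^{-1}z_i .
\]
Negative powers of a singular matrix are taken on its range. Let $W_r=\pV^T\Vv_r\U_r^T$ and $W=W_{\min(n,p)}=Y^TK^{-1/2}$. Let $a_j=\pV^Te_j$ and $G=\diag(g_i)$, where $g_i=\lambda_iF(\lambda_i^2)$. Then
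\[
\hat\omega_j(r)=\|a_j^TW_r\Psi\|^2,\qquad\omega_j=\|a_j^TM\|^2,\qquad\bar\omega_j=\|a_j^TGM\|^2 .
\]
We have $\|W_r\|\le1$ and $\|\Psi\|\le1$. Also $MM^T\preceq\E uu^T=I$, so $\sum_j\omega_j\le h$.

Let $Q=WZ$, and let $Q^\circ$ be $Q$ with its diagonal set to zero. Since $z_l$ lies in the range of $K$, the Sherman--Morrison formula gives
\begin{equation}\label{int}
K^{-1/2}z_l=\frac1\pi\int_0^\infty\frac{(K_{-l}+tI)^{-1}z_l}{1+\lambda_l^2\nu_l(t)}\frac{dt}{\sqrt t}.
\end{equation}

For $a\in\mathbb R^p$ let $\sigma(a)=\|K^{-1/2}Ya\|$. If the $l$th coordinate of $a$ is zero, let $\sigma_l(a)=\|K_{-l}^{-1/2}Ya\|$. Each is the length of the projection of $a$ on a random subspace of dimension at most $n$ that does not depend on $a$. Moreover $\|W_r^Ta\|\le\sigma(a)$. Finally, set
\[
w_i=\frac{\lambda_i^2}{\lambda_i^2+\kappa_*},\quad\theta(a)=a^T\diag(w_i)a,\quad\Ev_l=\{K_{-l}\succeq\kappa_*I\},\quad\Ev=\bigcap_l\Ev_l ,
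\]
so that $\theta(a_j)=\theta_j$. The four lemmas assume Conditions~\ref{cg} and~\ref{cs}. The first uses a Gram matrix bound of the kind found in \citet{bartlett2020}.

\begin{lemma}\label{l1}
We have $P(\Ev^c)\le2pe^{-n}$. For $2\le q\le n$, both $\nm{\sigma(a)\one_\Ev}{q}$ and $\nm{\sigma_l(a)\one_{\Ev_l}}{q}$ are at most $C\theta(a)^{1/2}$.
\end{lemma}

\begin{proof}
The case $\kappa_*=0$ is immediate. Otherwise $K_{-l}\succeq\kappa_*A$, where $A=\sum_{i\ne l}w_iz_iz_i^T$ has mean $sI$ with $s\ge99$. By (T3), a fixed unit vector $v$ satisfies $|v^TAv-s|\le4\sqrt s+8$ except with probability $2e^{-4n}$. A $1/4$-net with at most $9^n$ points gives $\|A-sI\|\le8\sqrt s+16\le s-1$ except with probability $2e^{-n}$. This proves the first claim.

Split $a=a'+a''$, where $a'$ keeps the coordinates with $\lambda_i^2\ge\kappa_*$. On the stated events, both $\sigma(a)$ and $\sigma_l(a)$ are at most $\|a'\|+\kappa_*^{-1/2}\|Z\Upsilon a''\|$. Now $\|a'\|^2\le2\theta(a)$ and $\|\Upsilon a''\|^2\le2\kappa_*\theta(a)$. By (T1), $\nm{Zv}{q}\le C\|v\|$ for $q\le n$.
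\end{proof}

\begin{lemma}\label{l2}
Let $\|m\|\le1$. For $2\le q\le n$,
\[
\nm{a^TQ^\circ m\,\one_\Ev}{q}\le Cq\sqrt{\theta(a)/n}.
\]
Moreover $\max_j\E(a_j^TQ^\circ m)^2\le C/n$ and $\sum_j\E(a_j^TQ^\circ m)^4\le C/n$.
\end{lemma}

\begin{proof}
First let the $l$th coordinate of $a$ be zero, and condition on all columns except $z_l$. Let $\mu_s$ be the eigenvalues of $K_{-l}$. Let $v_s$ and $\zeta_s$ be the coordinates of $Ya$ and $z_l$ in a corresponding eigenbasis. Then $v_s=0$ when $\mu_s=0$. By (\ref{int}),
\[
a^TQe_l=\sum_{\mu_s>0}c_s\frac{v_s\zeta_s}{\sqrt{\mu_s}},\qquad
c_s=\frac{\sqrt{\mu_s}}\pi\int_0^\infty\frac{dt}{\sqrt t(\mu_s+t)\{1+\lambda_l^2\nu_l(t)\}}\in[0,1].
\]
Since $\nu_l(t)=\sum_s\zeta_s^2/(\mu_s+t)$, the $c_s$ do not depend on the signs of the $\zeta_s$. Condition also on the $|\zeta_s|$ and use contraction to replace every $c_s$ by $1$. Given the other columns, the resulting sum is $N(0,\sigma_l(a)^2/n)$. Thus, for every $q\ge2$,
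\begin{equation}\label{onecol}
\E\big(|a^TQe_l|^q\mid z_i,\ i\ne l\big)\le(q/n)^{q/2}\sigma_l(a)^q .
\end{equation}

For general $a$ we decouple as in \citet[Section 6.1]{vershynin2018}. Let $I$ be a uniformly random subset of $\{1,\dots,p\}$, and let $a^I$ be $a$ with the coordinates outside $I$ set to zero. Then
\[
a^TQ^\circ m=4\,\E_I\sum_{l\notin I}m_lA_l,\qquad A_l=(Ya^I)^TK^{-1/2}z_l .
\]
Fix $I$. For $l\notin I$, replacing $z_l$ by $-z_l$ preserves $K$, $\Ev$ and $Ya^I$. It changes the sign of $A_l$ and of no other term. Khintchine's and Jensen's inequalities therefore give
\[
\E\Big|\sum_{l\notin I}m_lA_l\Big|^q\one_\Ev\le q^{q/2}\E\Big(\sum_{l\notin I}m_l^2A_l^2\Big)^{q/2}\one_\Ev\le q^{q/2}\sum_{l\notin I}m_l^2\,\E|A_l|^q\one_{\Ev_l}.
\]
The event $\Ev_l$ does not involve $z_l$, so (\ref{onecol}) yields
\begin{equation}\label{dec}
\E|a^TQ^\circ m|^q\one_\Ev\le(4q/\sqrt n)^q\,\E_I\sum_{l\notin I}m_l^2\,\E\,\sigma_l(a^I)^q\one_{\Ev_l}.
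\end{equation}
The first claim follows from Lemma~\ref{l1} and $\theta(a^I)\le\theta(a)$. The same argument gives (\ref{dec}) without the indicators. The other claims then follow with $q=2$ and $q=4$, because $\sigma_l(a_j^I)\le1$ and $\sum_j\sigma_l(a_j^I)^2\le n$.
\end{proof}

\begin{lemma}\label{l3}
For $\max(2,\log p)\le q\le n$ and every $i$,
\[
\nm{(Q_{ii}-g_i)\one_\Ev}{q}\le C\sqrt{q/n}\,\min\{\log n,\ \lambda_i/\sqrt{\kappa_*}\},
\]
where the second entry is infinite if $\kappa_*=0$.
\end{lemma}

\begin{proof}
Let $\phi(s)=s/(1+s)$. By (\ref{int}) and (\ref{wbar}),
\begin{equation}\label{dif}
Q_{ii}-g_i=\frac1{\pi\lambda_i}\int_0^\infty D_i(t)\frac{dt}{\sqrt t},\qquad D_i(t)=\phi(\lambda_i^2\nu_i(t))-\phi(\lambda_i^2/\kappa(t)).
\end{equation}
Fix $t$. Put $b=\{n(t+\kappa_*)\}^{-1/2}$, $\tau=n^{-1}\tr(K+tI)^{-1}$ and $\tau_l=n^{-1}\tr(K_{-l}+tI)^{-1}$. On $\Ev_l$, and given the other columns, $\sqrt{\nu_l}$ is a $b$-Lipschitz function of $\sqrt nz_l$ with second moment $\tau_l$. On the same event, $0\le\tau_l-\tau\le b^2$ by the Sherman--Morrison formula. Let $\Gamma=\max_l|\sqrt{\nu_l}-\sqrt\tau|$. Since $p^{1/q}\le e$, (T1) gives
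\[
\nm{\Gamma\one_\Ev}{2q}\le Cb\sqrt q .
\]

Taking the trace of $(K+tI)(K+tI)^{-1}$ gives the exact identity
\[
t\tau+\frac1n\sum_l\phi(\lambda_l^2\nu_l)=1 .
\]
By (\ref{mp}), it also holds when $\tau,\nu_1,\dots,\nu_p$ are all replaced by $1/\kappa(t)$. The left side is strictly increasing in each of these numbers, so $1/\kappa(t)$ lies between their minimum and maximum. Hence $|\sqrt{\nu_i}-\kappa(t)^{-1/2}|\le2\Gamma$.

Next, $\kappa(t)\ge t+\kappa_*$. Indeed, (\ref{mp}) implies $\kappa(t)>\kappa_*$, and $\kappa(t)-t$ is the value at $\kappa(t)$ of the increasing function $\kappa\mapsto n^{-1}\sum_l\kappa\lambda_l^2/(\lambda_l^2+\kappa)$, whose value at $\kappa_*$ is $100\kappa_*$.

For $s,s'\ge0$ we have $|\phi(s^2)-\phi(s'^2)|\le\min\{1,\ |s-s'|,\ 2s'|s-s'|+|s-s'|^2\}$. Apply this with $s=\lambda_i\sqrt{\nu_i}$ and $s'=\lambda_i\kappa(t)^{-1/2}$. Since $q\le n$,
\[
\nm{D_i(t)\one_\Ev}{q}\le\min\Big\{1,\ C\sqrt{\frac qn}\frac{\lambda_i}{\sqrt t},\ C\sqrt{\frac qn}\frac{\lambda_i^2}{t+\kappa_*}\Big\}.
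\]
Now use Minkowski's inequality in (\ref{dif}). The third bound alone gives $C\sqrt{q/n}\,\lambda_i/\sqrt{\kappa_*}$. The three bounds, used on $(0,\lambda_i^2/n)$, $(\lambda_i^2/n,\lambda_i^2)$ and $(\lambda_i^2,\infty)$ respectively, give $C\sqrt{q/n}\log n$.
\end{proof}

The last lemma removes the link function by rotation invariance, a device used for linear screening by \citet{fan2008} and \citet{wangleng2016}. The matrix $N=\Upsilon\pV^TB$ has orthonormal columns. Put $\Xi=ZN=\X B/\sqrt n$, and let $H$ be the projection on the column space of $\Xi$. Write
\[
\Psi=ZM+R_1+R_2,\qquad R_1=H\Psi-ZM,\qquad R_2=(I-H)\Psi .
\]

\begin{lemma}\label{l4}
We have $M=NN^TM$, and $\nm{R_1}{q}\le C\sqrt{q/n}$ for $2\le q\le n$. If the rank $r$ and the event $\mathcal F$ are determined by $Z^TZ$, then for all $q\ge2$,
\[
\nm{a^TW_rR_2\one_{\mathcal F}}{q}\le C\sqrt{q/n}\,\nm{\sigma(a)\one_{\mathcal F}}{q}.
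\]
\end{lemma}

\begin{proof}
The vector $(I-NN^T)u$ is centered and independent of $(N^Tu,y)$. Hence $M=NA$ with $A=N^TM$.

Let $\Psi^0$ be defined like $\Psi$, with $np_\ell$ in place of $n_\ell$. Then
\[
R_1=(H-\Xi\Xi^T)\Psi+\Xi\Xi^T(\Psi-\Psi^0)+\Xi(\Xi^T\Psi^0-A).
\]
Here $\|H-\Xi\Xi^T\|=\|I_k-\Xi^T\Xi\|$ and $\|\Psi-\Psi^0\|_F^2\le\sum_\ell\{1-n_\ell/(np_\ell)\}^2$. Each entry of $\Xi^T\Psi^0-A$ is an average of independent centered sub-Gaussian variables. By (T1) and Hoeffding's inequality, these three differences have $L^{2q}$ norm at most $C\sqrt{q/n}$. Since $\nm{\Xi}{4q}\le C$, H\"older's inequality gives the bound on $R_1$.

Given the data, draw $O$ from Haar measure on the orthogonal matrices with $O\Xi=\Xi$. The matrix $Z(I-NN^T)$ is independent of $\Xi$ and the responses, and its law is invariant under left rotations. So replacing $Z$ by $OZ$, with the responses unchanged, preserves the law of the data. It also preserves $r$, $\mathcal F$ and $R_2$, and it turns $W_r$ into $W_rO^T$. Thus $a^TW_rR_2\one_{\mathcal F}$ has the law of $v^T\Psi\one_{\mathcal F}$, where $v=O(I-H)W_r^Ta$.

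Given the data, $v$ is uniform on a sphere of radius at most $\sigma(a)$ in a space of dimension $n-k\ge n/2$. Its inner product with each column of $\Psi$ therefore has conditional $L^q$ norm at most $C\sqrt{q/n}\,\sigma(a)$.
\end{proof}

\section{Proofs of Theorem~\ref{t1} and Corollary~\ref{c1}}\label{p1}

\emph{Part (a).} The difference $|\hat\omega_j^{1/2}-\bar\omega_j^{1/2}|$ is at most the norm of
\begin{equation}\label{four}
a_j^T(W\Psi-GM)=a_j^TQ^\circ M+a_j^T(Q-Q^\circ-G)M+a_j^TWR_1+a_j^TWR_2 .
\end{equation}
Multiply by $\one_\Ev$ and take $L^q$ norms with $q=L$. Note that $\max(2,\log p)\le q\le n/2$ and that $\Ev$ is determined by $Z^TZ$.

The first term is at most $CL\sqrt{\theta_j/n}$ by Lemma~\ref{l2}. For the second, Lemma~\ref{l3} gives $\nm{(Q_{ii}-g_i)\one_\Ev}{q}\le C\sqrt{Lw_i/n}\log n$. Summing over $i$ and applying the Cauchy--Schwarz inequality to each column of $M$ bounds this term by $C\sqrt{L\theta_j/n}\log n$. The last two terms are at most $C\sqrt{L\theta_j/n}$ by Lemmas~\ref{l1} and~\ref{l4}. For the third we use $\|a_j^TWR_1\|\le\sigma(a_j)\|R_1\|$ and H\"older's inequality.

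A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. The total failure probability is thus at most $pe^{-L}+2pe^{-n}\le\alpha$.

\emph{Part (b).} The hypothesis implies $p>100n$ and $100n\ge\tr\Sigma/(\lambda_1^2+\kappa_*)$. Hence $\kappa_*\ge\tr\Sigma/(200n)$. Put $s=\lambda_1/\sqrt{\kappa_*}$, so that $\theta_j\le s^2$. It suffices to prove the bound $Cs\sqrt{L/n}$. Let
\[
\Ev'=\Ev\cap\{\|\Xi\|\le4\}\cap\{\max_j\|Ya_j\|\le3\lambda_1\}.
\]
By Lemma~\ref{l1} and (T1), $P(\Ev'^c)\le4pe^{-n}\le\alpha/3$.

For two matrices $Z,Z'\in\Ev'$, both $K$ and $K'$ are invertible, and
\[
K^{1/2}(W-W')^T=Y-Y'-(K^{1/2}-K'^{1/2})W'^T .
\]
Therefore (T4) gives $\|W-W'\|_F\le(1+\sqrt2)s\|Z-Z'\|_F$. Let $m$ be a column of $M$. On $\Ev'$ we have $\|Zm\|\le4$ and $\|W^Ta_j\|\le3s$. So $Z\mapsto a_j^T(WZ-G)m$ is $Cs$-Lipschitz on $\Ev'$. Extend it to a $Cs$-Lipschitz function $\varphi$ of all $Z$.

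By (T1), $\nm{\varphi-\E\varphi}{q}\le Cs\sqrt{L/n}$. Lemma~\ref{l2} with exponent $2$ and Lemma~\ref{l3} with exponent $L$ give $\nm{\varphi\one_{\Ev'}}{2}\le Cs\sqrt{L/n}$. Since $P(\Ev')\ge5/6$, these two bounds imply $|\E\varphi|\le Cs\sqrt{L/n}$. Hence, on $\Ev'$, the sum of the first two terms of (\ref{four}) has $L^q$ norm at most $Cs\sqrt{L/n}$. The last two terms obey this bound by the proof of (a). Markov's inequality and a union bound finish the proof. \qed

\emph{Corollary~\ref{c1}.} Constants may now depend on $\tau_{\min}$ and $\tau_{\max}$. By (\ref{Fb}) with $d=0$, $\|G\|\le C(1+p/n)^{-1/2}$, so $\Delta\le C$. Take $\alpha=1/n$. For large $C_1$ the hypothesis then ensures $L\le n/2$. In the first case, part (b) bounds the error multiplied by $(1+p/n)^{1/2}$ by $C\sqrt{\log p/n}$. In the second case $p\le Cn$, and part (a) bounds it by $C\sqrt{\log^3n/n}$. For large $C_1$, both are smaller than $\Delta/2$. \qed

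\section{Proof of Theorem~\ref{t2}}\label{p2}

Suppose that $W_r\Psi=M+E_1+E_2$. Put $\xi_j=\|a_j^TE_1\|$ and $\xi_j'=\|a_j^TE_2\|$. The row error $\|a_j^T(W_r\Psi-M)\|$ is at most $\min(2,\xi_j+\xi_j')$. Hence $|\hat\omega_j(r)-\omega_j|\le2\omega_j^{1/2}\xi_j+2\xi_j^2+6\xi_j'$, and
\begin{equation}\label{elem}
\|\hat\omega(r)-\omega\|\le2\Big(\sum_j\omega_j\xi_j^2\Big)^{1/2}+2\Big(\sum_j\xi_j^4\Big)^{1/2}+6\|E_2\|_F .
\end{equation}
We apply this with
\[
E_1=Q^\circ M+W_rR_2,\qquad E_2=W_rR_1+(Q-Q^\circ-I)M+(W_r-W)ZM .
\]
Since $\sigma(a_j)\le1$ and $\sum_j\sigma(a_j)^2\le n$, Lemmas~\ref{l2} and~\ref{l4} give $\E\xi_j^2\le C/n$ and $\sum_j\E\xi_j^4\le C/n$. So the first two terms of (\ref{elem}) have expectation at most $C/\sqrt n$. The same holds for $\|W_rR_1\|_F$. Two terms of $E_2$ remain.

Split $Z=(Z_1,Z_2)$, $Y=(Y_1,Y_2)$ and $\Upsilon=\diag(\Upsilon_1,\Upsilon_2)$ after column $d$. Put $K_1=Y_1Y_1^T$ and $K_2=Y_2Y_2^T$.

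\emph{The diagonal term.} For every $i$ we have $0\le Q_{ii}\le\|z_i\|$, so $\nm{Q_{ii}-1}{2}\le2$. Now let $i\le d$. Write the residual of $z_i$ on the other columns of $Z_1$ as $\chi v$, with $\chi>0$ and $\|v\|=1$. Then $n\chi^2$ is chi-squared with $n-d+1$ degrees of freedom, and $v$ is independent of $Z_2$.

We have $\lambda_iQ_{ii}=[(Y^TY)^{1/2}]_{ii}$ and $Y^TY\succeq Y^Tvv^TY$. Put $s_i=v^TK_2v/\lambda_i^2$. Operator monotonicity of the square root gives
\begin{equation}\label{low}
Q_{ii}\ge\frac{\chi^2}{\sqrt{\chi^2+s_i}}\ge\frac{2\chi^2}{1+\chi^2+s_i}\ge1-|1-\chi^2|-s_i .
\end{equation}
Since $\nm{s_i}{2}\le\sqrt3\gamma_d/\lambda_d^2$ and $Q_{ii}\le\|z_i\|$, we obtain $\nm{Q_{ii}-1}{2}\le C\varepsilon_d$ for $i\le d$. Summing over the rows of $M$,
\[
\E\|(Q-Q^\circ-I)M\|_F^2\le C\varepsilon_d^2+4\|M_{>d}\|_F^2\le C\varepsilon_d^2 .
\]

\emph{The truncation term.} Let $\Pi=I-\U_d\U_d^T$. On $\{r\ge d\}$,
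\[
\|(W_r-W)ZM\|_F\le\|\Pi ZM\|_F\le\sqrt h\|\Pi Z_1\|+\|Z_2M_{>d}\|_F .
\]
The last term has second moment $\|M_{>d}\|_F^2$. For any real $c$, Weyl's inequality gives $\|\Pi(K-cI)\|\le\|K_2-cI\|$, because $K_1$ is positive semidefinite of rank $d$. Hence $\|\Pi K_1\|\le2\|K_2-cI\|$. Since $Z_1=K_1Z_1(Z_1^TZ_1)^{-1}\Upsilon_1^{-2}$,
\begin{equation}\label{trunc}
\|\Pi Z_1\|\le\frac{2\|K_2-cI\|}{\lambda_d^2\,s_{\min}(Z_1)},
\end{equation}
where $s_{\min}$ is the smallest singular value. Take $c=0$. By (T1), $\E\|K_2\|\le C(\gamma_d+\lambda_{d+1}^2)$. Since $d\le n/2$, we have $s_{\min}(Z_1)\ge0.1$ except with probability $2e^{-n/100}$. On the exceptional event we use $\E\|Z_1\|^2\le C$ and the Cauchy--Schwarz inequality. Thus $\E\|\Pi Z_1\|\le C\varepsilon_d$.

This proves the expectation bound. An incorrect ranking requires $\|\hat\omega(r)-\omega\|\ge\delta/2$, so Markov's inequality gives the second claim. \qed

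\section{Proof of Theorem~\ref{t3}}\label{p3}

Under $P_b$, the unit vector $N$ is proportional to $(6-b,2,0,\dots,0)^T$, and $M=N(-1,1)/\sqrt\pi$. Put $c_b^2=2/[5\pi\{(6-b)^2+4\}]$. Then
\[
\omega_1^{1/2}=c_b(10-b),\qquad\omega_2^{1/2}=c_b(10-2b),\qquad\omega_j=0\quad(j>2).
\]
So $\delta=c_b^2b(20-3b)$. For the value of $b$ in (a), this gives $\delta\asymp b\asymp\varepsilon_2$. By passing to subsequences, it suffices to treat two cases.

\emph{Case $\sqrt n\,\eta\to\infty$.} Eventually $b=\eta$. By (T1), $\|K_2-(p/n)I\|=O_P(\sqrt{p/n})=o_P(\eta\lambda^2)$. So (\ref{trunc}) with $c=p/n$ makes the truncation term $o_P(\eta)$. For $j=1,2$, the contributions of $E_1$ and $R_1$ are $O_P(n^{-1/2})$. Hence
\begin{align*}
\hat\omega_1(r)^{1/2}&=c_b\{(6-b)Q_{11}+4Q_{22}\}+o_P(\eta),\\
\hat\omega_2(r)^{1/2}&=c_b|2(6-b)Q_{11}-2Q_{22}|+o_P(\eta).
\end{align*}
By (\ref{low}) and $\lambda_1\ge5\lambda$, we have $Q_{11}\ge1-\eta/25+o_P(\eta)$. Next, $K\succeq\lambda^2z_2z_2^T+\lambda_{\min}(K_2)I$, and the inverse square root is operator decreasing. Since $\eta\le1$,
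\[
Q_{22}\le\frac{\|z_2\|^2}{\{\|z_2\|^2+\lambda_{\min}(K_2)/\lambda^2\}^{1/2}}=(1+\eta)^{-1/2}+o_P(\eta)\le1-\eta/4+o_P(\eta).
\]
It follows that
\[
\hat\omega_1(r)^{1/2}-\hat\omega_2(r)^{1/2}\le c_b\{6Q_{22}-(6-\eta)Q_{11}\}+o_P(\eta)\le-c_b\eta/4+o_P(\eta).
\]
So the second predictor outranks the first with probability tending to one.

\emph{Case $\sqrt n\,\eta$ bounded.} Take $b'=-C_2n^{-1/2}$. Under $P_{b'}$, the difference $\omega_2-\omega_1$ is at least a constant multiple of $C_2n^{-1/2}$, while $\varepsilon_2=O(n^{-1/2})$ does not depend on $C_2$. For large $C_2$, Theorem~\ref{t2} shows that $\mathcal A=\{\hat\omega_2(r)>\hat\omega_1(r)\}$ has $P_{b'}(\mathcal A)\ge1/2$.

The laws $P_b$ and $P_{b'}$ differ only in the variance of one principal component, by a factor $1+O(n^{-1/2})$. The divergence $\mathrm{KL}(P_{b'}\|P_b)$ of the whole sample is therefore bounded. The inequality
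\begin{equation}\label{kl}
P_{b'}(\mathcal A)\log\{1/P_b(\mathcal A)\}\le\mathrm{KL}(P_{b'}\|P_b)+\log2,
\end{equation}
valid for every event, shows that $P_b(\mathcal A)$ is bounded away from zero. This proves (a).

In (b), the two values of $\omega_1-\omega_2$ differ by order $n^{-1/2}$, and the divergence is again bounded. An estimator with error $o_P(n^{-1/2})$ would give a consistent test between the two laws, which contradicts (\ref{kl}). \qed

\section{Proof of Theorem~\ref{t4}}\label{p4}

We keep the block notation of Section~\ref{p2}. The entries of $\sqrt nZ$ are now independent and sub-Gaussian. Bernstein's inequality and a $1/4$-net of the unit sphere give
\[
\|K_2-\gamma_dI\|=O_P(\sqrt{p/n}),\qquad Z_1^TZ_1=I_d+O_P(n^{-1/2}).
\]
By Weyl's inequality, $|\hat\gamma-\gamma_d|\le\|K_2-\gamma_dI\|$. Take $c=0$ in (a) and $c=\hat\gamma$ in (b). In both cases $\|K-cI-K_1\|=O_P(\eta\lambda_d^2)$, and the score equals $\|a_j^TY^TT\Psi\|^2$, where
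\[
T=\U_d\diag\{(\hat\lambda_i^2-c)^{-1/2}\}_{i\le d}\U_d^T .
\]

With probability tending to one, the $d$ nonzero eigenvalues of $K_1/\lambda_d^2$ lie in a fixed compact subinterval of $[1/2,\infty)$. Apply Cauchy's formula for $z^{-1/2}$ to $K_1/\lambda_d^2$ and $(K-cI)/\lambda_d^2$, on a fixed contour around this interval in $\{\operatorname{Re}z>1/4\}$. Since $\eta\to0$, the contour encloses exactly the top $d$ eigenvalues of each matrix with probability tending to one. The resolvent identity then gives $\|T-K_1^{-1/2}\|=O_P(\eta/\lambda_d)$.

The first $d$ rows of $Y^TT\Psi$ are therefore
\[
Y_1^TT\Psi=(Y_1^TY_1)^{-1/2}\Upsilon_1Z_1^T\Psi+O_P(\eta).
\]
Because $\lambda_1/\lambda_d$ is bounded, $(Y_1^TY_1)^{-1/2}\Upsilon_1=I_d+O_P(n^{-1/2})$. By Chebyshev's inequality, $Z_1^T\Psi$ is within $O_P(n^{-1/2})$ of the first $d$ rows of $M$. So the error in these rows is $O_P(n^{-1/2}+\eta)$.

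The remaining rows of $M$ vanish. Since $K_1^{-1/2}$ has the same range as $Z_1$, the remaining rows of $Y^TT\Psi$ are
\[
Y_2^TT\Psi=Y_2^TZ_1J+Y_2^TJ',\qquad\|J\|_F=O_P(1/\lambda_d),\quad\|J'\|_F=O_P(\eta/\lambda_d).
\]
Let $b_j$ consist of the last $p-d$ coordinates of $a_j$. Note that $\lambda_d\to\infty$ in both cases.

\emph{Part (a).} Here $\|Y_2\|=O_P(\sqrt{p/n})=o_P(\lambda_d)$, so $\|Y_2^TJ'\|_F=O_P(\eta)$. Use (\ref{elem}), with $E_1$ equal to $Y_2^TZ_1J$ preceded by $d$ zero rows. By independence,
\[
\E\|b_j^TY_2^TZ_1\|^2=d\|\Upsilon_2b_j\|^2/n .
\]
These expectations are uniformly $O(1/n)$ and sum to $d\gamma_d$. Hence $\sum_j\omega_j\xi_j^2=O_P(1/n)$ and $(\sum_j\xi_j^4)^{1/2}\le\sum_j\xi_j^2=O_P(\eta)$. This proves (a).

\emph{Part (b).} Each vector $\sqrt nY_2b_j$ is independent of $Z_1$ and has independent centered entries with bounded sub-Gaussian norms. Hoeffding's and Bernstein's inequalities and a union bound give
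\[
\max_j\|Z_1^TY_2b_j\|=O_P(\sqrt{\log p/n}),\qquad\max_j\|Y_2b_j\|=O_P(1+\sqrt{\log p/n}).
\]
Thus $\max_j\|a_j^T(Y^TT\Psi-M)\|=O_P(n^{-1/2}+\eta+\lambda_d^{-1}\sqrt{\log p/n})$. Finally,
\[
\lambda_d^{-1}\sqrt{\log p/n}\le n^{-1/2}+\frac{\log p}{\sqrt n\lambda_d^2}\le n^{-1/2}+\eta .
\]
Since $\omega_j\le1$, the same rate holds for the squared norms. The ranking statements follow because a maximum error below $\delta/2$ preserves the ordering of $\T$ above $\T^c$. \qed

\end{document}
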